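\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\widehat{\Gamma}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large\bf On Overfitted Markov Approximations of Stationary Time Series:
An Exact Supermartingale and Limit Laws for the Variance Constant}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Markov chain of order $p$, fitted to $n$ observations from a finite alphabet, gives an estimate $\G_p^2$ of the spectral density at the origin, $\Gamma^2$. We show that when the data come from a Markov chain of order $r$, the sequence $\G_r^2,\G_{r+1}^2,\ldots$ is exactly a supermartingale for every $n\ge r$, and we compute its mean. For Gibbs sources with $\Gamma^2>0$, which may have infinite memory, we find the limit law of $\G_p^2/\Gamma^2$ for $p\ge(2-\delta)\log n/H_2$, where $H_2$ is the R\'enyi entropy rate and $\delta>0$ is a small constant. The law depends only on the number $K_p$ of maximal repeats of length at least $p$. For bounded $K_p$ it is that of a quadratic functional of a Brownian bridge on a random chord diagram. For large $K_p$ it is normal with mean one and variance $4/K_p$. Combining the two results, we prove that for a stationary irreducible aperiodic chain with $\Gamma^2>0$, an arbitrary data-dependent order $\hat p\ge r$ gives a consistent estimate if and only if $K_{\hat p}\to\infty$ in probability.
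\end{abstract}

\noindent{\bf Keywords:} Markov approximation, time average variance constant, order selection, supermartingale, Eulerian circuit, chord diagram

\vspace{0.3cm}
\noindent{\bf Short-title:} Overfitted Markov approximations

\section{Introduction}

A common way of attaching an error bar to the average of a stationary series is to fit a model of finite order and report the variance that the model would produce. For a series $\{f(X_t)\}$, the quantity wanted is
\[
\Gamma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(X_0),f(X_k)).
\]
This is the spectral density at the origin, known in steady-state simulation as the time average variance constant (TAVC). Datta Gupta, Mazumdar and Glynn (\cite{DMG}) studied its convergence under autoregressive approximations of growing order when the covariances are known. With estimated coefficients, Berk (\cite{Berk}) obtained consistency and asymptotic normality for orders $p$ with $p^3/n\to0$. In practice the order is chosen by looking at the same sample. One would therefore like to understand the whole sequence of estimates obtained as $p$ increases, up to and including the point where it breaks down. We study this sequence for the nonlinear counterpart of an autoregression, the Markov chain of order $p$ on a finite alphabet.

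Markov approximations of a known process are studied in \cite{GLT}. Resampling from a fitted chain is treated in \cite{KPR}, and for countable state spaces in \cite{Counts}. B\"uhlmann and Wyner (\cite{BW}) and B\"uhlmann (\cite{Buhl}) let the memory of the fitted model grow with $n$. Collet, Duarte and Galves (\cite{CDG}) resample the excursions between occurrences of a word of length $p$, using exponentially many excursions. In these works on growing order, the contexts in use are visited many times. That ceases to be possible beyond $p=\log n/H$, where $H$ is the entropy rate, and the empirical law of $p$ consecutive symbols is then inconsistent (\cite{MS}). Repeated words nevertheless persist up to length about $2\log n/H_2$, where $H_2\le H$ is the R\'enyi entropy rate of order two (\cite{CGR}).

Let $\G_p^2$ be the TAVC of the fitted chain. Our first result, Theorem \ref{super}, holds at finite sample sizes. If the data form a Markov chain of order $r\le n$, with any initial law and any transition probabilities, then
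\[
\E\big[\G_{p+1}^2\,\big|\,\text{transition counts of order }p\big]\le\G_p^2,\qquad p\ge r.
\]
The expected loss from one order to the next is given exactly. Behind this is a formula for $\G_p^2$ as a sum over the ways of rearranging the sample into two closed paths.

The second result, Theorem \ref{limit}, concerns Gibbs sources with $\Gamma^2>0$ and orders at which the sample has at most about $n^\delta$ repeats, for a small $\delta>0$. If $K_p$ is the number of maximal repeats of length at least $p$, then $\G_p^2/\Gamma^2$ is approximated by a variable $\Xi_{K_p}$ whose law, given $K_p$, does not depend on the source. We show that
\[
\E[\Xi_k]=1-\int_0^1\big(1-2x(1-x)\big)^k\,dx,
\qquad \sqrt k\,(\Xi_k-1)\Longrightarrow N(0,4).
\]

A supermartingale is controlled by its two ends, so these results together control every order in between. This gives Theorem \ref{all}: for a stationary irreducible aperiodic chain of order $r$ with $\Gamma^2>0$, a rule that selects an order $\hat p\ge r$ yields a consistent estimate if and only if the observable number $K_{\hat p}$ tends to infinity in probability. Nothing else is required of the rule.

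Several ingredients are borrowed. The invariance of a Markov likelihood under rearrangements that preserve transition counts is classical (\cite{Whittle,DF}), and related rearrangements are used for variance reduction in \cite{CN}. Averaging a determinant over random permutations is a device from the theory of Ramanujan graphs (\cite{HPS}). The description of long repeats by a Poisson process of chords comes from work on DNA sequencing (\cite{AMRW,ABCS}), and a cycle with a random matching is the graph studied in \cite{BC}. To our knowledge, the supermartingale property and the limit laws have not appeared before.

\section{Preliminaries}

Let $X_1,\ldots,X_n$ take values in a finite set $\mathcal A$, let $f:\mathcal A\to\mathbb R$, and put $\bar f_n=n^{-1}\sum_{t=1}^n f(X_t)$. The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on the source and on $f$. We write $a\asymp b$ if $cb\le a\le Cb$.

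The last word of a sample may have no observed successor. We therefore close the sample into a circle through a marker $*\notin\mathcal A$: put $X_0=*$ and read indices modulo $n+1$. Let $h_0=0$ and $h_t=f(X_t)-\bar f_n$ for $1\le t\le n$. For $p\ge1$ define
\[
W_t=(X_{t-p+1},\ldots,X_t),
\]
and let $\N_p$ be the vector that counts the words of length $p+1$ around the circle. The \emph{fitted chain of order $p$} moves from $w$ to $w'$ with probability proportional to the number of $t$ for which $(W_{t-1},W_t)=(w,w')$. It is irreducible, and $h_t$ is a function of the last symbol of $W_t$. The estimate $\G_p^2$ is the TAVC of that function under the fitted chain, that is, the limit of $k^{-1}$ times the variance of a sum of $k$ consecutive terms. It is determined by $\N_p$, and $\N_p$ is a marginal of $\N_{p+1}$.

A pair $s<t$ is a \emph{fork} if $W_s=W_t$ and $X_{s+1}\ne X_{t+1}$. Let $K_p$ be the number of forks, which is nonincreasing in $p$. A word containing the marker occurs only once, so every repeat, followed forward, ends in a fork. In particular, if $K_p=0$ then the fitted chain is a deterministic cycle and $\G_p^2=0$.

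By a \emph{network} we mean a finite connected directed multigraph in which each vertex $v$ has equal in-degree and out-degree $d_v\ge1$, with real edge weights $z_e$ that sum to zero. Suppose it has $m$ edges. The walk on edges has transition matrix $P(e,e')=1/d_v$ if $e$ ends and $e'$ begins at $v$. This matrix is irreducible and doubly stochastic. Let $Z$ equal $(I-P)^{-1}$ on vectors with zero sum and vanish on constants, and put
\begin{equation}\label{Q}
Q=2z^{T}Zz-z^Tz.
\end{equation}
By the usual formula for finite chains, $Q/m$ is the TAVC of $z$ along the walk. The sample defines a network in which edge $t$ runs from $W_{t-1}$ to $W_t$ and has weight $h_t$. For this network, $Q=(n+1)\G_p^2$.

We shall use four known facts. The first is Cheeger's inequality (\cite{LP}), applied to $(P+P^T)/2$.

\begin{fact}\label{cheeger}
If $\sum_{e\in S,\,e'\notin S}P(e,e')\ge\Phi|S|$ whenever $|S|\le m/2$, then $v^T(I-P)v\ge\frac12\Phi^2|v|^2$ for all vectors $v$ with zero sum.
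\end{fact}

The positive entries of $P$ are at least $1/m$. One may therefore always take $\Phi=2/m^2$, which gives
\begin{equation}\label{crude}
\|Z\|\le m^4.
\end{equation}

A stationary process is a \emph{Gibbs source} if its law $\mu$ is the Gibbs measure of a H\"older potential $\varphi$ on a topologically mixing subshift of finite type with more than one point. This class contains the nonconstant stationary Markov chains of order $r$ that are irreducible and aperiodic on their words of length $r$. It also contains processes with infinite, exponentially decaying memory. The next fact collects standard consequences of the Gibbs property and the Ruelle--Perron--Frobenius theorem (\cite{Bowen}).

\begin{fact}\label{gibbs}
For a Gibbs source the following hold.
\begin{enumerate}
\item[(a)] $\mu(w)\le Ce^{-c|w|}$, and $\mu(wa)\ge c\mu(w)$ for each symbol $a$ with $\mu(wa)>0$.
\item[(b)] Given all symbols outside an interval, the probability that the interval carries the word $w$ is at most $C\mu(w)$.
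\item[(c)] If $A\in\sigma(X_t,t\le0)$ and $A'\in\sigma(X_t,t\ge k)$ with $k\ge1$, then $|\Pr(A\cap A')-\Pr(A)\Pr(A')|\le Ce^{-ck}\Pr(A)\Pr(A')$.
\item[(d)] The Gibbs measure $\nu$ of $2\varphi$ satisfies $\mu(w)^2\asymp e^{-H_2|w|}\nu(w)$ for a constant $H_2>0$.
\end{enumerate}
\end{fact}

Put $q_p=\sum_{|w|=p}\mu(w)^2$. Then
\begin{equation}\label{qp}
q_p-q_{p+1}\asymp q_p\asymp e^{-H_2p},\qquad
\max_{|w|=p}\mu(w)\le C\sqrt{q_p}\,e^{-cp}.
\end{equation}
For the lower bound on $q_p-q_{p+1}=\sum_w\sum_{a\ne b}\mu(wa)\mu(wb)$, use (a) and (d): the words with two continuations are recognized by a suffix of bounded length, so their $\nu$-measure is bounded below. The other bounds follow from (d), together with (a) for $\nu$. We also have, for all $j\ne0$ and $l\ge0$,
\begin{equation}\label{period}
\nu\{x_i=x_{i+j}\text{ for }1\le i\le l\}\le Ce^{-cl},
\end{equation}
because on this event the later of the two strings is determined by the symbols that precede it. Define
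\[
\lambda_{n,p}=\tfrac12n^2(q_p-q_{p+1})\asymp n^2e^{-H_2p}.
\]

The third fact is the invariance principle with a polynomial rate (\cite{Yosh,AM}). Write $S_k=\sum_{t=1}^k(f(X_t)-\E f(X_1))$.

\begin{fact}\label{wip}
For a Gibbs source with $\Gamma^2>0$ and each $n$, there is a coupling with a standard Brownian motion $B$ under which $\sup_{0\le u\le1}|n^{-1/2}S_{\lceil nu\rceil}-\Gamma B(u)|\le Cn^{-c}$ with probability at least $1-Cn^{-c}$.
\end{fact}

The last is the solution of Stein's equation for a Poisson process (\cite{BB}).

\begin{fact}\label{stein}
Let $\mathrm{Po}$ be the law of independent Poisson counts with means $\pi_\alpha$ on a finite index set, and let $\mathbf e_\alpha$ be the unit vectors. For every set $A$ of configurations there is a function $g$ such that $\phi_\alpha(\omega)=g(\omega+\mathbf e_\alpha)-g(\omega)$ satisfies $|\phi_\alpha|\le1$ and
\[
1_A(\omega)-\mathrm{Po}(A)=\sum_\alpha\big(\pi_\alpha\phi_\alpha(\omega)-\omega_\alpha\phi_\alpha(\omega-\mathbf e_\alpha)\big).
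\]
\end{fact}

\section{Markov approximations of a finite sample}

\subsection{A Formula for the Spectral Density at the Origin}

A \emph{routing} of a network is a permutation $\sigma$ of its edges such that $\sigma(e)$ begins where $e$ ends. Equivalently, it is a choice at each vertex of a bijection from incoming to outgoing edges. Let $\R_k$ be the set of routings with exactly $k$ cycles. The set $\R_1$ of Eulerian circuits is nonempty. The two cycles of a routing $\sigma\in\R_2$ have opposite total weights, and we denote their common square by $z(\sigma)^2$.

\begin{lem}\label{split}
For every network,
\[
Q=\frac{2}{|\R_1|}\sum_{\sigma\in\R_2}z(\sigma)^2 .
\]
\end{lem}

\begin{proof}
Let $\sigma$ be a uniform routing and $P_\sigma$ its permutation matrix. We claim that for each set $S$ of edges, the principal minor of $P$ on $S$ is the mean of that of $P_\sigma$. Suppose two edges of $S$ end at the same vertex. The minor of $P$ then has two equal rows and vanishes. The minor of $P_\sigma$ has mean zero, since exchanging the images of those edges preserves the law of $\sigma$ and reverses the sign. If the edges of $S$ end at distinct vertices, their rows in $P_\sigma$ are independent and have the rows of $P$ as means, so the claim follows by multilinearity.

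For a real vector $y$ let $D_\theta=\operatorname{diag}(e^{\theta y_e})$. Expansion in principal minors gives
\begin{equation}\label{det}
\det(I-D_\theta P)=\E\det(I-D_\theta P_\sigma)
=\E\prod_{\gamma}\big(1-e^{\theta y(\gamma)}\big),
\end{equation}
where $\gamma$ runs over the cycles of $\sigma$ and $y(\gamma)=\sum_{e\in\gamma}y_e$. The eigenvalue $1$ of $P$ is simple. Let $\kappa$ be the product of $1-\rho$ over the other eigenvalues $\rho$. Taking $y\equiv1$ and comparing the terms of order $\theta$ in \eqref{det} gives
\[
\kappa=m\,\Pr(\sigma\in\R_1).
\]

Now take $y=z$. Since $z$ sums to zero, second order perturbation of the simple eigenvalue shows that $D_\theta P$ has the eigenvalue
\[
1+\frac{\theta^2}{m}\Big(\frac12z^Tz+z^TPZz\Big)+O(\theta^3)
=1+\frac{\theta^2Q}{2m}+O(\theta^3).
\]
The left side of \eqref{det} is thus $-\theta^2\kappa Q/(2m)+O(\theta^3)$. On the right, a routing with one cycle contributes zero, a routing with two contributes $-\theta^2z(\sigma)^2+O(\theta^3)$, and the rest contribute $O(\theta^3)$. Comparing coefficients proves the lemma.
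\end{proof}

The comparison at order $\theta$ is a form of the classical count of Eulerian circuits (\cite{BEST}). The lemma is the next term of the same expansion.

\subsection{The Supermartingale Property}

A \emph{split} is a pair $(y,\gamma)$ of strings over $\mathcal A$ with $|\gamma|\ge1$ and $|y|+|\gamma|=n$. Read $*y$ and $\gamma$ as two circles, going around more than once when a word is longer than its circle. Let $\N_p(y,\gamma)$ be the sum of their two count vectors. Call the split \emph{linked at order $p$} if the circles share a word of length $p$, and let $\mathcal L_p$ be the set of such splits. Then $\mathcal L_{p+1}\subset\mathcal L_p$. Writing $f(\gamma)$ for the sum of $f$ over the symbols of $\gamma$, put
\[
\Delta(y,\gamma)=f(\gamma)-\frac{|\gamma|}{n}\big(f(y)+f(\gamma)\big).
\]

\begin{thm}\label{super}
Let $X_1,\ldots,X_n$ be a time-homogeneous Markov chain of order $r$, where $1\le r\le n$, with arbitrary initial law and transition probabilities. Then $\{\G_p^2\}_{p\ge r}$ is a nonnegative supermartingale for the filtration $\{\sigma(\N_p)\}_{p\ge r}$. Moreover, for $p\ge r$,
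\begin{equation}\label{mean}
\E[\G_p^2]=\frac{2}{n+1}\sum_{(y,\gamma)\in\mathcal L_p}
\mu(y)\,\mu^\circ(\gamma)\,\frac{\Delta(y,\gamma)^2}{|\gamma|},
\end{equation}
where $\mu(y)$ is the probability that the chain begins with $y$, and $\mu^\circ(\gamma)$ is the product of the $|\gamma|$ transition probabilities around the circle $\gamma$.
\end{thm}

\begin{proof}
Fix a vector $\N$ that arises as $\N_p(x)$ for some $x\in\mathcal A^n$. Consider its network, with parallel edges distinguished, and let $F=\prod_w\N(w)!$.

Read an Eulerian circuit from the unique edge whose last symbol is the marker. This gives a string $x$ with $\N_p(x)=\N$, and each such string arises from exactly $F$ circuits. Next take a routing in $\R_2$, together with a starting edge on the cycle that avoids the marker. Reading the two cycles gives a split with $\N_p(y,\gamma)=\N$, and each such split arises in exactly $F$ ways. There are $|\gamma|$ choices of starting edge, and $z(\sigma)^2=\Delta(y,\gamma)^2$. Since $\G_p^2(x)$ depends only on $\N$, Lemma \ref{split} becomes
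\begin{equation}\label{count}
\sum_{x:\,\N_p(x)=\N}\G_p^2(x)
=\frac{2}{n+1}\sum_{(y,\gamma):\,\N_p(y,\gamma)=\N}\frac{\Delta(y,\gamma)^2}{|\gamma|}.
\end{equation}

As $\N$ varies, the splits that occur on the right are exactly those in $\mathcal L_p$. Indeed, the network of a sample is connected, so two cycles that cover it share a vertex. Conversely, the two circles of a linked split can be joined at a common word into one circle with the same counts.

Apply \eqref{count} at an order $p'\ge p$, and sum over the count vectors whose marginal of order $p$ is $\N$. The result is
\begin{equation}\label{count2}
\sum_{x:\,\N_p(x)=\N}\G_{p'}^2(x)
=\frac{2}{n+1}\sum_{\substack{(y,\gamma)\in\mathcal L_{p'}\\ \N_p(y,\gamma)=\N}}\frac{\Delta(y,\gamma)^2}{|\gamma|}.
\end{equation}
The right side is nonincreasing in $p'$.

The probability of $x$ is a product over the words of length $r+1$ on the circle $*x$. A word without the marker contributes its transition probability, the word $*x_1\cdots x_r$ contributes the initial probability, and any other word contributes $1$. Hence for $p\ge r$ the sample is uniformly distributed given $\N_p$. Taking $p'=p$ and $p'=p+1$ in \eqref{count2} gives $\E[\G_{p+1}^2\mid\N_p]\le\G_p^2$.

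Finally, a split in $\mathcal L_p$ has $|y|\ge p\ge r$, and the same product over its words equals $\mu(y)\mu^\circ(\gamma)$. Multiply \eqref{count} by this product and sum over $\N$ to obtain \eqref{mean}.
\end{proof}

\begin{rem}
The maximal inequality for nonnegative supermartingales, applied conditionally on $\N_r$, gives
\[
\Pr\Big(\sup_{p\ge r}\G_p^2>x\,\G_r^2\Big)\le\frac1x,\qquad x>0.
\]
This is a test of the hypothesis that the order is at most $r$, valid for all $n\ge r$ and all alphabet sizes. For independent, identically distributed data, the sum \eqref{mean} taken over all splits equals $\frac{n-1}{n+1}\Gamma^2$. The remaining bias is exactly the contribution of the unlinked splits, with a minus sign.
\end{rem}

\begin{rem}
For $s<t$ with $W_s=W_t$, let $J(s,t)$ count the pairs $i\in(s,t]$, $j\notin(s,t]$ with $W_i=W_j$. Under the hypotheses of Theorem \ref{super}, for $p\ge r$,
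\[
\G_p^2=\E\bigg[\frac2{n+1}\sum_{s<t:\,W_s=W_t}\frac{(h_{s+1}+\cdots+h_t)^2}{J(s,t)}\,\bigg|\,\N_p\bigg].
\]
Indeed, exchanging the successors of edges $s$ and $t$ turns an Eulerian circuit into a routing in $\R_2$, and that routing arises from exactly $J(s,t)$ such exchanges. Thus the model-based estimate is the Rao--Blackwell improvement of a batch means estimate whose batches are delimited by repeats.
\end{rem}

\section{Markov approximations of high order}

\subsection{A Brownian Model}

Let $U_1,U_2,\ldots$ be independent uniform points on the circle $\mathbb R/\mathbb Z$, and let $B$ be an independent standard Brownian motion. For $k\ge1$, cut the circle at $U_1,\ldots,U_{2k}$ and identify $U_{2i-1}$ with $U_{2i}$ for each $i\le k$. This gives a directed graph with $k$ vertices, whose $m=2k$ edges are the arcs. Weight each arc by the increment over it of the bridge $B(u)-uB(1)$. Define $\Xi_k$ to be the value of $Q$ for this network, and put $\Xi_0=0$. Each $\Xi_k$ is independent of $B(1)$.

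Number the points cyclically, starting from $U_1$, and let arc $i$ run from point $i$ to point $i+1$. The identifications form a uniform perfect matching $\tau$ of $\mathbb Z/m\mathbb Z$. The vector $\ell$ of arc lengths is uniform on the simplex and independent of $\tau$. The walk moves from arc $i$ to arc $i+1$ or to arc $\tau(i+1)$, according to a fair coin. We call the second move a \emph{jump}. Put $A=Z+Z^T-I$, so that $\Xi_k=z^TAz$.

\begin{lem}\label{matrix}
There is an event $\Omega$, determined by $\tau$ and of probability at least $1-C/m$, on which $\|A\|\le C$. Moreover,
\[
\E\Big[1_\Omega\sum_i|A_{ii}-1|\Big]\le C\log^8m,
\qquad \frac1m\sum_{i,j}A_{ij}^2\to3\ \text{ in probability}.
\]
\end{lem}

\begin{proof}
We may assume that $m$ is large. For a set $S$ of size $1\le s\le m/2$, let $b$ count the $i\in S$ with $i+1\notin S$, and let $x$ count those with $\tau(i)\notin S$. Then
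\[
\sum_{i\in S,\,j\notin S}P_{ij}\ge\tfrac12\big(b+(x-b)^+\big)=\tfrac12\max(b,x).
\]
Let $\Omega$ be the event that $\max(b,x)\ge\varepsilon s$ for all such $S$, where $\varepsilon$ is a small absolute constant. Since $b\ge1$, only sets with $s>1/\varepsilon$ can violate this.

A set is determined up to complement by its $2b$ boundary points. Hence at most $2(em/(2\varepsilon s))^{2\varepsilon s}$ sets of size $s$ have $b\le\varepsilon s$. For a fixed $S$, reveal the partners of its unmatched points one at a time. This takes at least $s/2$ steps. While at most $\varepsilon s$ partners have fallen outside $S$, the next falls inside with probability at most $s/(m-\varepsilon s)\le1.1s/m$. Therefore
\[
\Pr(x\le\varepsilon s)\le(e/\varepsilon)^{\varepsilon s}(1.1s/m)^{(1/2-\varepsilon)s}.
\]
As $1.1^{1/2}2^{-1/4}<1$, the product of these two bounds is at most $2(s/m)^{s/4}$ when $\varepsilon$ is small. Summing over $1/\varepsilon<s\le m/2$ gives $\Pr(\Omega^c)\le C/m$.

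Let $P_*=(I+P)/2$. Since $|P_*v|^2\le|v|^2-\frac12v^T(I-P)v$, Fact \ref{cheeger} shows that on $\Omega$ the norm of $P_*$ on vectors with zero sum is at most $1-c$. On those vectors $Z=\frac12\sum_{l\ge0}P_*^l$, so $\|A\|\le C$. Put $L=\lceil\log^2m\rceil$. On $\Omega$, each entry of $Z$ is within $CL/m$ of the corresponding entry of
\[
Z_0=\frac12\sum_{l\le L}P_*^l=\sum_{j\le L}a_jP^j,
\qquad a_j=\frac12\sum_{l\le L}\binom lj2^{-l}.
\]
Here $0\le a_j\le1$, $a_j\to1$ for each fixed $j$, and $a_0=1-2^{-L-1}$.

From a fixed arc, run either one walk for $2L$ steps or two walks with independent coins for $L$ steps each, revealing $\tau$ only when needed. Call a newly revealed jump \emph{bad} if it lands within $4L$ of the start or of an earlier landing point. A bad jump occurs with probability at most $CL^3/m$. If none occurs, the runs that issue from the start and from the landing points occupy disjoint intervals. Each visited arc then determines the sequence of coins that led to it. Consequently
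\[
\E\tr P^j\le CL^3\quad(1\le j\le2L).
\]
Two walks with the same coins always coincide. Hence, for $j,l\le L$, the variable $\tr\big(P^j(P^l)^T\big)-m2^{-j}1_{\{j=l\}}$ is nonnegative, and its mean is at most $CL^3$.

The first of these estimates gives the bound on the diagonal of $A$. Together they give, in probability,
\[
m^{-1}\tr Z_0\to1,\qquad m^{-1}\tr Z_0^2\to1,\qquad
m^{-1}\tr Z_0Z_0^T\to\sum_{j\ge0}2^{-j}=2.
\]
On $\Omega$ the Frobenius norm of $Z-Z_0$ is $O(L)$, so the same limits hold for $Z$. Thus $m^{-1}\tr A^2\to2\cdot2+2-4+1=3$.
\end{proof}

\begin{prop}\label{brown}
For $k\ge1$ the variable $\Xi_k$ is almost surely positive, its law has no atoms, and
\begin{equation}\label{ximean}
\E[\Xi_k]=1-\int_0^1\big(1-2x(1-x)\big)^k\,dx.
\end{equation}
Furthermore $\E|\Xi_k-1|\le Ck^{-1/2}$, and $\sqrt k\,(\Xi_k-1)\Longrightarrow N(0,4)$ as $k\to\infty$.
\end{prop}

\begin{proof}
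Given the points, $\Xi_k$ is a nonnegative quadratic form in a centered Gaussian vector. The routing that departs from the circle only at the first vertex has two cycles, and their weights are almost surely nonzero. By Lemma \ref{split} the form is almost surely positive, and so its law has no atoms.

To compute the mean, give the label $j$ to the arc that starts at $U_j$. The cyclic order of the labels is a uniform $m$-cycle, independent of the labeled weights. It determines the endpoint of each arc, and a given assignment of endpoints has probability $|\R_1|/(m-1)!$. Every permutation of the labels is a routing for exactly one assignment. If its cycles are supported on $S$ and $S^c$, the resulting graph is connected exactly when $S$ is not a union of pairs $\{2i-1,2i\}$.

For $|S|=a$ there are $(a-1)!(m-a-1)!$ such permutations. The total length $x$ of the arcs in $S$ has the law Beta$(a,m-a)$, so their total weight has second moment $\E[x(1-x)]=a(m-a)/(m(m+1))$. Each permutation is counted twice when we sum over $S$. Lemma \ref{split} therefore gives
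\[
\E[\Xi_k]=\sum_S\frac{|S|!\,(m-|S|)!}{(m+1)!}
=\int_0^1\sum_Sx^{|S|}(1-x)^{m-|S|}\,dx,
\]
where $S$ runs over the sets that are not unions of pairs. The integrand equals $1-(x^2+(1-x)^2)^k$, which proves \eqref{ximean}.

Return to the cyclic numbering. Write $z=\xi-\ell\sum_i\xi_i$, where the $\xi_i$ are, given $\ell$ and $\tau$, independent $N(0,\ell_i)$ variables. On $\Omega$ we have $|\ell^TA\ell|\le C|\ell|^2\le C\max_i\ell_i$, and $\ell^TA\xi$ has conditional variance at most $C(\max_i\ell_i)^2$. Hence
\begin{equation}\label{bridge}
\E\big[1_\Omega|\Xi_k-\xi^TA\xi|\big]\le C\,\E\max_i\ell_i\le Cm^{-1}\log m.
\end{equation}

Put $M_{ij}=\sqrt{\ell_i\ell_j}\,A_{ij}$. Conditionally, $\xi^TA\xi$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $M$. Its mean is $\tr M$ and its variance is $2\tr M^2$. By Lemma \ref{matrix} and the independence of $\ell$ and $\tau$,
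\begin{equation}\label{traces}
\E[1_\Omega|\tr M-1|]\le Cm^{-1}\log^8m,\qquad \E[1_\Omega\tr M^2]\le C/m.
\end{equation}
These bounds, with \eqref{bridge} and $\Pr(\Omega^c)\le C/m$, give $\E(1-\Xi_k)^+\le Ck^{-1/2}$. Since $\E[\Xi_k]\le1$, the bound on $\E|\Xi_k-1|$ follows.

Finally write $\ell_i=\eta_i/\sum_j\eta_j$ with independent unit exponentials $\eta_i$. Given $\tau$, the sum $\sum_{i,j}A_{ij}^2\eta_i\eta_j$ has mean
\[
\sum_{i,j}A_{ij}^2+\sum_iA_{ii}^2=(4+o_P(1))\,m.
\]
On $\Omega$ its conditional variance is $O(m)$, because the symmetric matrix $(A_{ij}^2)$ has bounded row sums. Thus $2k\tr M^2\to4$ in probability, whereas $\|M\|=O_P(m^{-1}\log m)$. Lyapunov's theorem, applied conditionally, gives $\sqrt k(\xi^TA\xi-\tr M)\Longrightarrow N(0,4)$. The estimates \eqref{bridge} and \eqref{traces} complete the proof.
\end{proof}

\subsection{Limit Laws for the Spectral Density at the Origin}

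We first show that a sample with few repeats reduces exactly to a chord diagram.

\begin{lem}\label{reduce}
Suppose that $K_p\ge1$ and that no word of length $p$ occurs three times. Cut the sample circle at the $2K_p$ times that belong to forks, identify the two times of each fork, and weight each arc $(s,t]$ by the sum of $h$ over it. The resulting network has $Q=(n+1)\G_p^2$.
\end{lem}

\begin{proof}
Consider a vertex of degree two in the network of the sample that is not a fork. Its outgoing edges are parallel, have the same weight, and are the incoming edges of another vertex of degree two. The vertices of degree two therefore form disjoint chains $v_1,\ldots,v_j$, each ending in a fork $v_j$.

Exchanging the names of the two edges from $v_i$ to $v_{i+1}$ acts on routings. It preserves the number of cycles and their weights, and it changes the bijections at $v_i$ and $v_{i+1}$ and nowhere else. The group generated by these exchanges acts freely. Each orbit contains exactly one routing that follows the sample at every vertex other than the forks, and these routings correspond to the routings of the reduced network. The ratio in Lemma \ref{split} is thus the same for both networks.
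\end{proof}

Next we show that the forks are nearly Poisson and nearly independent of the partial sums. Let $R=\lfloor n^{1/8}\rfloor$, let $\vartheta$ be an independent uniform variable on $[0,1]$, and record the sums coarsely by
\[
Y=\big(\lfloor n^{-1/4}S_{\lceil in/R\rceil}+\vartheta\rfloor\big)_{1\le i\le R}.
\]
Let $K$ be an independent Poisson variable with mean $\lambda_{n,p}$. Write $\Pi'$ for the collection of pairs $\{\lceil nU_{2i-1}\rceil,\lceil nU_{2i}\rceil\}$, $i\le K$.

\begin{lem}\label{poisson}
Consider a Gibbs source. Let $0<\delta\le\frac12$, $\lambda_{n,p}\le n^\delta$ and $p\le\lceil3\log n/H_2\rceil$. With constants that do not depend on $\delta$, the following hold.
\begin{enumerate}
\item[(a)] The probability that some word of length $p$ occurs three times is at most $Cn^{2\delta-c}$.
\item[(b)] The joint law of the set of forks and $Y$ is within $Cn^{2\delta-c}$, in total variation, of the product of the laws of $\Pi'$ and $Y$.
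\end{enumerate}
\end{lem}

\begin{proof}
Take $n$ large and put $D=\lceil\log^2n\rceil$. By \eqref{qp},
\begin{equation}\label{sizes}
p\ge c\log n,\qquad n^2q_p\le Cn^\delta,\qquad n\max_{|w|=p}\mu(w)\le Cn^{\delta/2-c}.
\end{equation}

Consider the event $W_s=W_{s+j}$ for words that avoid the marker. If $j\ge p$, it has probability at most $Cq_p$ by Fact \ref{gibbs}(b). If $1\le j<p$, it produces a string of length $p+j$ with period $j$. Put $l=\lfloor(p+j)/2\rfloor\ge j$, and let $u$ and $u'$ be the first $l$ and the next $l$ symbols of this string. Both have period $j$, and each determines the other. By Fact \ref{gibbs}(b),(d), the Cauchy--Schwarz inequality and \eqref{period},
\begin{equation}\label{overlap}
\Pr(W_s=W_{s+j})\le C\sum_{u\text{ of period }j}\mu(u)^2
\le Ce^{-H_2l-c(l-j)}\le C\sqrt{q_p}\,e^{-cp}.
\end{equation}
The expected number of triples of disjoint occurrences of a word is at most $Cn^3q_p\max_w\mu(w)$. It follows from these bounds and \eqref{sizes} that, except with probability $Cn^{2\delta-c}$, no word occurs twice within distance $D$, no word occurs three times, and $W_n$ occurs only once. This proves (a). It also lets us restrict attention to forks in
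\[
\mathcal I=\{(s,t):\ p\le s,\ s+D<t<n\}.
\]

For $\alpha=(s,t)\in\mathcal I$, let $I_\alpha$ indicate that $\alpha$ is a fork, and put $\Pi=(I_\alpha)_{\alpha\in\mathcal I}$. The variable $I_\alpha$ depends on two \emph{windows}, $[s-p+1,s+1]$ and $[t-p+1,t+1]$. By Fact \ref{gibbs}(c),
\[
\pi_\alpha:=\E[I_\alpha]=(q_p-q_{p+1})\big(1+O(e^{-cD})\big).
\]
The \emph{zone} of $\alpha$ consists of the times within $D$ of $s$ or $t$. Call $\beta\in\mathcal I$ a \emph{neighbor} of $\alpha$ if one of its windows meets that zone. There are $O(Dn)$ neighbors. We claim that
\begin{equation}\label{crowd}
\sum_{\beta\ne\alpha\text{ a neighbor of }\alpha}\E[I_\alpha I_\beta]\le C\pi_\alpha n^{\delta/2-c}.
\end{equation}

If some window of $\beta$ avoids both windows of $\alpha$, Fact \ref{gibbs}(b) gives $\E[I_\alpha I_\beta]\le C\pi_\alpha\max_w\mu(w)$. The sum of these terms satisfies \eqref{crowd} by \eqref{sizes}. Otherwise $\beta=(s+a,t+b)$ with $|a|,|b|\le p$, and there are three cases.
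\begin{itemize}
\item If $a=b\ne0$, the mismatch required by one pair lies in the matching stretch of the other. Then $I_\alpha I_\beta=0$.
\item If $\max(|a|,|b|)>p/10$, at least $p/10-1$ consecutive symbols of one word of $\beta$ lie outside the windows of $\alpha$. They are prescribed by the other word of $\beta$. Fact \ref{gibbs}(a),(b) gives $\E[I_\alpha I_\beta]\le C\pi_\alpha e^{-cp}$.
\item If $a\ne b$ and $|a|,|b|\le p/10$, the two matches force $X_i=X_{i+b-a}$ for $s-0.7p+1\le i\le s-0.3p$. This is a condition on $W_s$. Fact \ref{gibbs}(b),(d) and \eqref{period} give $\E[I_\alpha I_\beta]\le Cq_pe^{-cp}$.
\end{itemize}
These cases involve $O(p^2)$ pairs $\beta$, so \eqref{crowd} follows.

Let $\Pi^\alpha$ be $\Pi$ with the coordinates of all neighbors of $\alpha$ set to zero. Let $Y^\alpha$ be $Y$ computed without the terms in the zone. The pair $(\Pi^\alpha,Y^\alpha)$ depends only on $\vartheta$ and on symbols at distance at least $D/2$ from the windows of $\alpha$. By repeated use of Fact \ref{gibbs}(c), a function of this pair that is bounded by one has covariance $O(e^{-cD})$ with $I_\alpha$. Given the sample, the event $Y\ne Y^\alpha$ has probability at most $CRDn^{-1/4}$, owing to the random offset $\vartheta$.

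Take a set of values of $(\Pi,Y)$, and apply Fact \ref{stein} to each of its sections with $Y$ fixed. Its probabilities under the true law and under the product of $\mathrm{Po}$ with the law of $Y$ differ by
\[
\sum_\alpha\E\big[\pi_\alpha\phi_\alpha(\Pi,Y)-I_\alpha\phi_\alpha(\Pi-\mathbf e_\alpha,Y)\big],
\qquad|\phi_\alpha|\le1.
\]
Replace both arguments by $(\Pi^\alpha,Y^\alpha)$. The estimates above show that the sum is at most
\[
C\sum_\alpha\pi_\alpha\big(Dnq_p+n^{\delta/2-c}+RDn^{-1/4}\big)+Cn^2e^{-cD}\le Cn^{2\delta-c}
\]
in absolute value. Finally, $\Pi'$ is a Poisson process with mean $q_p-q_{p+1}$ at each point of $\mathcal I$, and its total mean outside $\mathcal I$ is $O(\lambda_{n,p}D/n)$. Its law is therefore within $Cn^{2\delta-c}$ of $\mathrm{Po}$, which proves (b).
\end{proof}

\begin{thm}\label{limit}
For a Gibbs source with $\Gamma^2>0$ there are constants $\delta,C>0$ with the following property. Whenever $\lambda_{n,p}\le n^\delta$, the sample can be coupled with independent $K$, $\{U_i\}$ and $B$, where $K$ is Poisson with mean $\lambda_{n,p}$, so that with probability at least $1-Cn^{-\delta}$,
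\begin{equation}\label{couple}
K_p=K,\qquad|\G_p^2-\Gamma^2\Xi_K|\le n^{-\delta},\qquad
|n^{-1/2}S_n-\Gamma B(1)|\le n^{-\delta}.
\end{equation}
In particular, the following hold for deterministic orders $p=p_n$.
\begin{enumerate}
\item[(a)] If $\lambda_{n,p}\to\infty$ and $\lambda_{n,p}\le n^\delta$, then
\[
\sqrt{K_p}\,\big(\G_p^2/\Gamma^2-1\big)\Longrightarrow N(0,4).
\]
\item[(b)] If $\lambda_{n,p}\to\lambda\in(0,\infty)$, then $\G_p^2/\Gamma^2\Longrightarrow\Xi_K$, with $K$ Poisson of mean $\lambda$. This limit has mean $1-\int_0^1e^{-2\lambda x(1-x)}dx$. Conditionally on $K_p=k\ge1$,
\begin{equation}\label{pivot}
\sqrt n\,\big(\bar f_n-\E f(X_1)\big)/\G_p\Longrightarrow B(1)/\sqrt{\Xi_k}.
\end{equation}
\item[(c)] If $\lambda_{n,p}\to0$, then $\Pr(\G_p^2=0)\to1$.
\end{enumerate}
\end{thm}

\begin{proof}
The exponents $c$ below do not depend on $\delta\le\frac12$, which is chosen last. Small values of $n$ are absorbed in the final constant $C$.

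Let $p_1=\lceil3\log n/H_2\rceil$. By \eqref{overlap} and Fact \ref{gibbs}(b), some word of length $p_1$ is repeated with probability at most
\[
C\big(n^2q_{p_1}+np_1\sqrt{q_{p_1}}\big)\le Cn^{-c}.
\]
If $p>p_1$, we thus have $K_p=K=0$ except with probability $Cn^{-c}$, and \eqref{couple} follows from Fact \ref{wip}.

Now let $p\le p_1$. By Fact \ref{wip} we can construct a copy $Y'$ of $Y$ together with $B$, independently of $K$ and $\{U_i\}$, such that $\max_i|n^{-1/4}Y_i'-\Gamma B(i/R)|\le Cn^{-c}$ except with probability $Cn^{-c}$. By Lemma \ref{poisson} we can then construct the sample so that its forks are $\Pi'$ and $Y=Y'$, except with probability $Cn^{2\delta-c}$.

Outside an event of probability $Cn^{-c}$, the path $B$ oscillates by at most $Cn^{-c}$ on each interval $[(i-1)/R,i/R]$. By Fact \ref{wip}, the same is true of $n^{-1/2}S_{\lceil nu\rceil}$. Hence, except with probability $Cn^{2\delta-c}+n^{-\delta}$, the forks are $\Pi'$, no word occurs three times, and
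\[
\sup_{u\le1}|n^{-1/2}S_{\lceil nu\rceil}-\Gamma B(u)|\le Cn^{-c},\qquad
\sup_{u\le1}|B(u)|\le\log n,\qquad K\le n^{2\delta}.
\]

Work on this event. If $K=0$, then $\G_p^2=\Xi_K=0$. Otherwise the times $\lceil nU_j\rceil$, $j\le2K$, are distinct, so the network of Lemma \ref{reduce} has the same graph as the Brownian model. Since $h_1+\cdots+h_t=S_t-tS_n/n$, its weights divided by $\sqrt n$ are within $Cn^{-c}$ of $\Gamma z_e$. By \eqref{Q} and \eqref{crude}, with $m=2K$,
\[
|\G_p^2-\Gamma^2\Xi_K|\le Cm^5n^{-c}\log^2n\le Cn^{10\delta-c}\log^2n.
\]
Choosing $\delta$ small enough proves \eqref{couple}.

Statements (a)--(c) follow from \eqref{couple} and Proposition \ref{brown}. In (a) we use that $K\to\infty$ and $\sqrt K\,n^{-\delta}\to0$ in probability.
\end{proof}

\begin{rem}
The limit in \eqref{pivot} depends only on the observed number $k$. It therefore gives asymptotically exact confidence intervals for the mean, although $\G_p^2$ is inconsistent in this regime. This is the principle behind standardized time series (\cite{GI}).
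\end{rem}

\subsection{Convergence for Arbitrary Choices of the Order}

The supermartingale property now carries the information in Theorem \ref{limit} down to all lower orders.

\begin{thm}\label{all}
Let $\{X_t\}$ be a stationary Markov chain of order $r$, irreducible and aperiodic on its words of length $r$, with $\Gamma^2>0$. Let $\delta$ be as in Theorem \ref{limit}. For all $n\ge r$, $p^*\ge r$ and $x>0$,
\begin{equation}\label{max}
\Pr\Big(\max_{r\le p\le p^*}|\G_p^2-\Gamma^2|\ge x\Big)
\le\frac{C}{x\sqrt{\min(\lambda_{n,p^*},n^\delta)}}.
\end{equation}
For any random orders $\hat p=\hat p_n\ge r$, the following statements are equivalent, all limits being in probability:
\[
\text{(i) }\ \G_{\hat p}^2\to\Gamma^2;\qquad
\text{(ii) }\ K_{\hat p}\to\infty;\qquad
\text{(iii) }\ \frac{2\log n}{H_2}-\hat p\to\infty.
\]
\end{thm}

\begin{proof}
We first check that
\begin{equation}\label{low}
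\E|\G_r^2-\Gamma^2|\le Cn^{-1/2}.
\end{equation}
Compare the fitted matrix of order $r$ with the matrix that has the true transition probabilities on words without the marker, and the fitted deterministic transitions on words with it. There are finitely many possibilities for the latter matrix. Each has a single closed class and TAVC $\Gamma^2$. Near each, the TAVC is a smooth function of the matrix and the observable, because the eigenvalue $1$ is simple. The empirical frequencies of words of length $r+1$ have mean absolute error $O(n^{-1/2})$, and they leave a fixed neighborhood of the true frequencies with exponentially small probability. On that exceptional event, \eqref{crude} gives $\G_r^2\le Cn^4$. This proves \eqref{low}.

If $\lambda_{n,p^*}>n^\delta$, increase $p^*$ until $\lambda_{n,p^*}\le n^\delta$ for the first time. Then $\lambda_{n,p^*}\ge cn^\delta$ by \eqref{qp}. It therefore suffices to prove \eqref{max} when $\lambda=\lambda_{n,p^*}\le n^\delta$. In that case, Theorem \ref{limit} and Proposition \ref{brown} give
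\[
\E(\Gamma^2-\G_{p^*}^2)^+\le Cn^{-\delta}+C\,\E(1+K)^{-1/2}\le C\lambda^{-1/2}.
\]
By Theorem \ref{super} and the maximal inequality for supermartingales,
\[
x\,\Pr\Big(\max_{r\le p\le p^*}|\G_p^2-\Gamma^2|\ge x\Big)
\le\E[\G_r^2-\Gamma^2]+2\,\E(\Gamma^2-\G_{p^*}^2)^+ .
\]
Together with \eqref{low}, this proves \eqref{max}.

For $a>0$ let $p(a)$ be the largest $p$ with $n^2e^{-H_2p}\ge a$. Then $\lambda_{n,p(a)}\asymp a$, and $K_{p(a)}$ is asymptotically Poisson with that mean. Statement (iii) says that $\Pr(\hat p\ge p(a))\to0$ for every $a$.

If (iii) holds, then \eqref{max} with $p^*=p(a)$ gives (i) on letting $a\to\infty$. Also $K_{\hat p}\ge K_{p(a)}$ with probability tending to one, which gives (ii). Conversely, (ii) implies (iii), because $K_{\hat p}\le K_{p(a)}$ when $\hat p\ge p(a)$, and $K_{p(a)}$ is tight.

Finally assume (i), and fix $0<\varepsilon<a$. Except with probability $C\varepsilon+o(1)$ we have $K_{p(\varepsilon)}=0$, and then $\G_p^2=0$ for all $p\ge p(\varepsilon)$. The number of orders between $p(a)$ and $p(\varepsilon)$ is bounded in $n$, and so are their values of $\lambda_{n,p}$. No $\Xi_k$ has an atom at $1$. By \eqref{couple},
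\[
\lim_{x\downarrow0}\ \limsup_{n\to\infty}\
\Pr\Big(\min_{p(a)\le p\le p(\varepsilon)}|\G_p^2-\Gamma^2|\le x\Big)=0.
\]
Hence (i) forces $\limsup_n\Pr(\hat p\ge p(a))\le C\varepsilon$. Since $\varepsilon$ is arbitrary, (iii) follows.
\end{proof}

\begin{rem}
By Theorem \ref{limit}(a), the rate $\lambda_{n,p^*}^{-1/2}$ for the maximal error in \eqref{max} cannot be improved when $\lambda_{n,p^*}\to\infty$ and $\lambda_{n,p^*}\le n^\delta$.
\end{rem}

\section{Conclusion}

For Markov data on a finite alphabet, the estimates of the TAVC obtained by raising the order beyond the true one form a supermartingale. Its mean decreases only through rearrangements of the sample into two closed paths that cease to share a word. For a stationary irreducible aperiodic chain with $\Gamma^2>0$, the estimate consequently survives overfitting until the sample runs out of repeats, and the number of forks tells the user whether that point has been reached. Near that point the error has a universal law, which holds for all Gibbs sources with $\Gamma^2>0$.

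Two questions are not settled here. At orders with $\lambda_{n,p}>n^\delta$ we obtain the bound \eqref{max} but no limit law. Also, the proof of Theorem \ref{super} uses the sufficiency of the transition counts, so Theorem \ref{all} is proved only for sources of finite order.

\end{document}
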